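# A distribution-free maximal inequality for residual marked empirical processes of linear time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tightness of residual marked empirical processes in time series is usually derived from density or mixing conditions. It is proved here that linearity of the covariate is enough. The expected supremum of the process is bounded by an absolute constant times the standard deviation of the marks, for every sample size, innovation law and sequence of filter coefficients. Long memory, unit roots, explosive roots and discrete innovations are allowed. A functional central limit theorem follows for all stationary linear covariates and square integrable Hilbert-valued marks. For functional autoregressions, the theorem covers infinite-dimensional orthants whose $j$th constraint is active with probability $O(j^{-\beta})$, $\beta>2$. The exponent 2 cannot be lowered, even for a Gaussian process and a single monotone curve of orthants.

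## 1. Introduction

The autoregressive Hilbertian (AR$\mathbb H$(1)) process $Y_t=\Gamma(Y_{t-1})+\varepsilon_t$ is the basic linear model for functional time series (see [4]). To check a specified operator $\Gamma$, González-Manteiga, Ruiz-Medina and Febrero-Bande [8] introduce the process
$$V_n(x)=\frac1{\sqrt n}\sum_{t=1}^n\varepsilon_t\,\mathbf 1\{Y_{t-1}\in E(x)\},\qquad E(x)=\{y:\langle y,\phi_j\rangle\le\langle x,\phi_j\rangle,\ j\ge1\},\tag{1}$$
where $\{\phi_j\}$ is an orthonormal basis of the separable Hilbert space $\mathbb H$. Their Kolmogorov–Smirnov (K–S) statistic is a supremum of (1) along a curve of quantiles. In part of their simulations, $E(x)$ is replaced by the half-spaces $\{y:\langle y,\gamma\rangle\le u\}$, $u\in\mathbb R$.

The Brownian limit in [8] is stated under moment conditions only. The argument given there applies an invariance principle to a process whose number of summands grows with the index (equation (27) in [8]). This does not control the oscillations of $V_n$ in $x$. The statement nevertheless raises a natural question: *does linearity of the model, by itself, make a residual marked empirical process tight?*

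The available results use further structure. Koul and Stute [11] assume bounded conditional densities and moments of order at least four. The criteria in [7, 14] impose conditions on the modulus of the predictable quadratic variation. Strong mixing is assumed in [13], and it can fail for a scalar AR(1) process (see [1]). A class of long memory covariates is treated in [10]. In [16], the supremum norm is replaced by an $L^2$ norm.

Two facts suggest a negative answer. First, for general predictable covariates the normalized supremum over half-lines can be of order $\sqrt n$, because the covariate can perform a binary search (see [12, 15]). In learning theory this is usually excluded by bounding conditional densities, as in [9]. Second, the ordinary empirical distribution function of $\langle Y_t,\gamma\rangle$ can converge arbitrarily slowly, even with bounded innovations and $\|\Gamma\|=1/2$ (see the Appendix).

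The answer is, however, positive. A special case of Theorem 1 reads
$$\mathbb E\sup_{u\in\mathbb R}\Big|\sum_{t=1}^n\varepsilon_t\,\mathbf 1\Big\{\sum_{k=1}^{t-1}c_k\varepsilon_{t-k}\le u\Big\}\Big|\le C\sqrt{n\,\mathbb E\varepsilon_1^2},$$
for all centered i.i.d. real innovations and all real sequences $\{c_k\}$, with $C$ an absolute constant. For orthants in $d$ coordinates the constant becomes $C\sqrt{d\log^3(2d)}$, which is optimal up to the logarithm. Theorem 2 gives the functional central limit theorem in the stationary case, under a second moment of the marks. To our knowledge, both results are new already for one real covariate. Corollary 1 applies them to the statistics of [8]. Theorem 3 shows that infinitely many coordinates do require an additional condition, and that the exponent in our condition is sharp.

The proof approximates the indicators by a small family of predictable sequences. This device comes from online learning [2, 15], and covers adapted to random covariates appear in [18, 19]. The new step is to construct such a family, with polylogarithmic entropy, for an arbitrary linear filter. It rests on a dichotomy for the concentration function of the noise accumulated over a given lag. At resolutions where this function is small, covariates separated by that lag are rarely close. At the remaining resolutions, the forecast of a covariate undergoes only a few large revisions.

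Section 2 fixes the setting and constructs the covers. Section 3 derives the maximal inequality and the limit theorems. The counterexample is given in Section 4, and Section 5 lists what is left open. The Appendix collects examples on the role of the hypotheses.

## 2. Preliminaries

Let $\{\varepsilon_t,\ t\ge1\}$ be i.i.d. random elements of a measurable space, independent of a $\sigma$-algebra $\mathcal F_0$. Put $\mathcal F_t=\mathcal F_0\vee\sigma(\varepsilon_1,\dots,\varepsilon_t)$. A *linear covariate* is a real sequence of the form
$$U_t=b_t+\sum_{s=1}^{t-1}g_{t-s}(\varepsilon_s),\qquad t\ge1,\tag{2}$$
where the $g_k$ are measurable functions and the $b_t$ are $\mathcal F_0$-measurable. No integrability or summability is required. For instance, $\langle Y_{t-1},\gamma\rangle$ is a linear covariate for every bounded operator $\Gamma$ and every $\mathcal F_0$-measurable $Y_0$, with $g_k=\langle\Gamma^{k-1}(\cdot),\gamma\rangle$. Throughout, $C$ denotes an absolute constant that may change between occurrences.

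**Assumption B1.** $U^1,U^2,\dots$ are linear covariates. The marks $\xi_t=\psi(\varepsilon_t)$ take values in $\mathbb H$, with $\mathbb E\xi_1=0$ and $\sigma^2=\mathbb E\|\xi_1\|^2<\infty$.

Given $a_j\in[-\infty,\infty]$, let $T=\prod_{j\ge1}[a_j,\infty]$. Extending (1), define
$$f_t(x)=\mathbf 1\{U_t^j\le x_j,\ j\ge1\},\qquad V_n(x)=\frac1{\sqrt n}\sum_{t=1}^n\xi_tf_t(x),\qquad x\in T.$$
Every pattern $(f_t(x))_{t\le n}$ is attained at one of the points $x_j=a_j\vee\max_{t\in A}U^j_t$, $A\subset\{1,\dots,n\}$. Suprema over $T$ of functions of the pattern are therefore measurable.

For $0<\alpha\le1$, let $D(\alpha)$ be the least $d\ge1$ such that
$$\sup_tP(U_t^j>a_j\text{ for some }j>d)\le\alpha .$$
Put $H(\alpha)=D(\alpha)\log^3(eD(\alpha)/\alpha)$ and $J(u)=\int_0^u\sqrt{H(v^2)}\,dv$.

**Assumption B2.** $J(1)<\infty$.

**Remark 1.** The class of all orthants in $d$ coordinates corresponds to $a_j=-\infty$ for $j\le d$ and $a_j=\infty$ for $j>d$. Then B2 always holds, and $J(1)\le C\sqrt{d\log^3(2d)}$. Assumption B2 also holds if $\sup_tP(U^j_t>a_j)=O(j^{-\beta})$ with $\beta>2$, since then $D(v^2)=O(v^{-2/(\beta-1)})$.

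We write $Q(X,r)=\sup_yP(y\le X\le y+r)$ for the concentration function. It is right-continuous in $r\ge0$, and adding an independent variable to $X$ does not increase it. For the covariate (2), let $N_\ell=\sum_{k=1}^{\ell-1}g_k(\varepsilon_k)$. Time invariance of the filter gives
$$\text{given }\mathcal F_s,\ \ U_t\text{ is distributed as a translate of }N_{t-s},\qquad s<t.\tag{3}$$
Finally, $\zeta,\zeta_1,\zeta_2,\dots$ denote auxiliary i.i.d. variables with density $e^{-|y|}/2$, independent of everything else.

### 2.1. Forecasts of a concentrated sum

The first lemma says that the conditional law of a concentrated sum increases by a large factor only logarithmically many times, however many summands there are.

**Lemma 1.** *Let $Z_s=X_1+\dots+X_s$, $0\le s\le k$, where $X_s$ is a real function of $\varepsilon_s$. Suppose that $Q(Z_k,r)\ge q=2^{-L}$, for some $r\ge0$ and some integer $L\ge1$. For an $\mathcal F_0$-measurable $b$, let $P_s$ be the conditional law of $b+Z_k+r\zeta$ given $\mathcal F_s$. There are stopping times $0=\tau_0\le\tau_1\le\cdots$, with values in $\{0,\dots,k,\infty\}$, such that*

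*(i) $P_u\le11q^{-2}P_{\tau_j}$, as measures, whenever $\tau_j\le u<\tau_{j+1}$ and $u\le k$;*

*(ii) $P(\tau_{5L}<\infty)\le q$.*

**Proof.** The stopping times record the increments that fall in unlikely places. Put $\theta=q^2/4$, and let $\nu_{s,u}$ be the law of $Z_u-Z_s$. Call a pair $s<u\le k$ *atypical* if
$$\nu_{s,u}\big([Z_u-Z_s-r,\ Z_u-Z_s+r]\big)<\theta .$$
Let $\tau_{j+1}$ be the first $u>\tau_j$ such that $(\tau_j,u)$ is atypical, with $\tau_{j+1}=\infty$ if there is none.

For (i), let $s=\tau_j<u<\tau_{j+1}$, and let $\kappa$ be the law of $Z_k-Z_u+r\zeta$. For Borel $A$ and $|y|\le r$, we have $\kappa(A+y)\ge e^{-1}\kappa(A)$. Since $(s,u)$ is not atypical,
$$P_s(A)=\int\kappa(A-b-Z_s-y)\,\nu_{s,u}(dy)\ge\frac\theta e\,\kappa(A-b-Z_u)=\frac\theta e\,P_u(A).$$
This proves (i), because $4e<11$.

For (ii), let $A_{s,s'}$ be the event that $(s,u)$ is atypical for some $u\in(s,s']$. It depends only on $X_{s+1},\dots,X_{s'}$. We claim that, for every closed interval $I$ of length $r$,
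$$P(A_{s,s'},\ Z_{s'}-Z_s\in I)\le\theta .\tag{4}$$
For $s<u\le s'$, put
$$M_u=P(Z_{s'}-Z_s\in I\mid X_{u+1},\dots,X_{s'})=\nu_{s,u}\big(I-(Z_{s'}-Z_u)\big).$$
If $Z_{s'}-Z_s\in I$, the last interval contains $Z_u-Z_s$. Hence, on the event in (4), some $M_u$ is smaller than $\theta$. Let $u^*$ be the largest $u$ with $M_u<\theta$, when one exists. The event $\{u^*=u\}$ is determined by $X_{u+1},\dots,X_{s'}$. So the probability in (4) is at most $\sum_u\mathbb E[M_u\mathbf 1\{u^*=u\}]\le\theta$, as claimed. Conditioning on the other summands gives also $P(A_{s,s'},\ Z_k\in I)\le\theta$.

Next we define deterministic *cut points* $c_1<c_2<\cdots$. Starting from $c_0=0$, let $c_{i+1}$ be the least $s'\le k$ such that $P(A_{s,s'})\ge1/2$ for some $s\in[c_i,s')$. Stop when there is no such $s'$. If there were $L+1$ cut points, the corresponding events would be independent. Every $I$ would then satisfy
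$$P(Z_k\in I)\le2^{-L-1}+(L+1)\theta\le3q/4,$$
contrary to the hypothesis. Thus there are at most $L$ cut points. By construction, $P(A_{s,s'})<1/2$ whenever $(s,s']$ contains none of them.

Call step $j$ a success if $\tau_{j+1}=\infty$ or if $(\tau_j,\tau_{j+1}]$ contains a cut point. By the preceding paragraph, its conditional probability given $\mathcal F_{\tau_j}$ is at least $1/2$. Let $S$ be the number of successes among steps $0,\dots,5L-1$. If $\tau_{5L}<\infty$, then $S\le L$. Therefore
$$P(\tau_{5L}<\infty)\le2^L\,\mathbb E2^{-S}\le2^L(3/4)^{5L}\le q.\qquad\square$$

### 2.2. Predictable covers of half-lines

A *predictor* is a $\{0,1\}$-valued sequence $\chi$ such that $\chi_t$ is measurable with respect to $\mathcal F_{t-1}\vee\sigma(\zeta_1,\zeta_2,\dots)$. Errors will be counted with weights $w_t=w(\varepsilon_t)\ge0$, where $\mathbb Ew_1=1$. We first treat a time block over which the accumulated noise is concentrated at resolution $r$.

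**Lemma 2.** *Let $U$ be a linear covariate with $Q(N_\ell,r)\ge q=2^{-L}$, and put $\widetilde U_t=U_t+r\zeta_t$. There is a family $\mathcal P$ of at most $2^{45L^2}$ predictors such that*
$$\mathbb E\,\sup_{x\in\mathbb R}\ \min_{\chi\in\mathcal P}\ \sum_{t=1}^\ell w_t\big|\chi_t-\mathbf 1\{\widetilde U_t\le x\}\big|\le Cq\ell .$$

**Proof.** We build a tree of intervals, in which an interval is split as soon as it is forecast to receive many observations. Lemma 1 will show that a tree of small depth suffices.

Put $m=5L$, $\delta=q^3$ and $M=q^{-8}$. For $s<t$, let $P_{t,s}$ be the conditional law of $\widetilde U_t$ given $\mathcal F_s$. Define the subprobability measures
$$\mu_s=\frac1\ell\sum_{t=s+1}^{\ell}P_{t,s},\qquad0\le s\le\ell .$$
For a fixed interval $I$, the sequence $\mu_s(I)$ is a nonnegative supermartingale.

*The tree.* To each word $v$ of length $|v|\le m$ in the letters $1,\dots,M$, we attach an open interval $I_v=(\underline y_v,\overline y_v)$ and a stopping time $\sigma_v$. The empty word receives $\mathbb R$ and $0$. If $\sigma_v=\infty$, all descendants of $v$ receive $\emptyset$ and $\infty$. If $\sigma_v<\infty$, let $y_0=-\infty$, $y_M=\infty$ and
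$$y_i=\inf\{y:\mu_{\sigma_v}((-\infty,y])\ge i/M\},\qquad0<i<M,$$
with $\inf\emptyset=\infty$. Define the children $vi$ by
$$[\underline y_{vi},\overline y_{vi})=[\underline y_v,\overline y_v)\cap[y_{i-1},y_i),\qquad\sigma_{vi}=\inf\{s\in[\sigma_v,\ell]:\mu_s(I_{vi})\ge\delta\},$$
with $I_{vi}=\emptyset$ if the intersection is empty.

Let $v'$ denote the parent of $v$. When $\sigma_{v'}<\infty$, the interval $I_v$ is known at time $\sigma_{v'}$, and $\mu_{\sigma_{v'}}(I_v)\le1/M$. The supermartingale maximal inequality gives
$$P(\sigma_v<\infty\mid\mathcal F_{\sigma_{v'}})\le(M\delta)^{-1}=q^5.\tag{5}$$

*The predictors.* A predictor is specified by a word $v$ of length $m$, with prefixes $v_0,\dots,v_m$, and by $m$ bits. At time $t$, take the largest $i\in\{1,\dots,m\}$ with $\sigma_{v_{i-1}}<t$. Predict $1$ if $\widetilde U_t\le\underline y_{v_i}$, predict the $i$th bit if $\widetilde U_t\in I_{v_i}$, and predict $0$ otherwise (and whenever $I_{v_i}=\emptyset$). This gives $(2M)^m\le2^{45L^2}$ predictors.

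Say that $t$ is *caught* by a nonempty word $v$ if $\sigma_{v'}<t\le\sigma_v$ and $\widetilde U_t\in I_v$. Say that $t$ is *deep* if $\sigma_v<t$ and $\widetilde U_t\in I_v$ for some $v$ of length $m$. The words whose intervals contain a given point lie on one branch. Hence each $t$ is caught by at most one word.

Given $x$, choose $v$ so that $\underline y_{v_i}\le x<\overline y_{v_i}$ whenever $\sigma_{v_{i-1}}<\infty$. An error can then occur only at a deep time, or at a time caught by some $v_i$. Choose the $i$th bit as the weighted majority of the labels $\mathbf 1\{\widetilde U_t\le x\}$ over the times caught by $v_i$. The minimum of two nonnegative numbers is at most their geometric mean. So the errors at these times have weight at most $\Pi_{v_i}^{1/2}$, where
$$\Pi_v=\sum_{t<t'\le\ell}w_tw_{t'}\mathbf 1\{t\text{ and }t'\text{ are caught by }v\}.$$
Uniformly in $x$, the total error is therefore at most
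$$\Big(m\sum_v\Pi_v\Big)^{1/2}+\sum_{t\le\ell}w_t\mathbf 1\{t\text{ is deep}\}.\tag{6}$$

*Caught times.* If $t<t'$ are both caught by $v$, then $t<\sigma_v$, so that $\mu_t(I_v)<\delta$. On $\{\sigma_{v'}<t\}$, the conditional mean of $\sum_{t'>t}w_{t'}\mathbf 1\{\widetilde U_{t'}\in I_v\}$ given $\mathcal F_t$ and $\zeta_t$ is $\ell\mu_t(I_v)$. Consequently,
$$\mathbb E\sum_v\Pi_v\le\delta\ell\ \mathbb E\sum_{t\le\ell}w_t\sum_v\mathbf 1\{t\text{ is caught by }v\}\le\delta\ell^2 .$$
The first term of (6) thus has mean at most $\ell\sqrt{m\delta}\le Cq\ell$.

*Deep times.* Fix $t\le\ell$. Since $Q(N_t,r)\ge q$, Lemma 1 applies to $\widetilde U_t$, with $k=t-1$. Let $\tau_j$ be the resulting stopping times.

Suppose that $t$ is deep and $\tau_m=\infty$. Along the branch containing $\widetilde U_t$ there are $m$ disjoint time intervals $(\sigma_{v'},\sigma_v]$, and one of them contains none of $\tau_1,\dots,\tau_{m-1}$. Hence, for some nonempty $v$ and some $j<m$, we have $\widetilde U_t\in I_v$ and the event
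$$G_{v,j}=\{\tau_j\le\sigma_{v'},\ \sigma_v<\tau_{j+1}\wedge t\}\in\mathcal F_{\sigma_v}$$
occurs. Conditioning on $\mathcal F_{\sigma_v}$, and then using Lemma 1(i) and (5), we obtain
$$\begin{aligned}
P(G_{v,j},\ \widetilde U_t\in I_v)&=\mathbb E\big[\mathbf 1_{G_{v,j}}P_{t,\sigma_v}(I_v)\big]\\
&\le11q^{-2}\,\mathbb E\big[\mathbf 1\{\tau_j\le\sigma_{v'}<\infty\}\,P_{t,\tau_j}(I_v)\,\mathbf 1\{\sigma_v<\infty\}\big]\\
&\le11q^3\,\mathbb E\big[\mathbf 1\{\tau_j<\infty\}\,P_{t,\tau_j}(I_v)\big].
\end{aligned}$$
The intervals attached to words of a given length are disjoint. Summing over these words, the $m$ lengths and the $m$ values of $j$, and using Lemma 1(ii), we get
$$P(t\text{ is deep})\le q+11m^2q^3\le Cq.$$
This event is independent of $w_t$. So the second term of (6) also has mean at most $Cq\ell$. $\square$

We now remove both the concentration hypothesis and the smoothing.

**Lemma 3.** *For every linear covariate $U$, every $n\ge1$ and every $\alpha\in(0,1]$, there is a family $\mathcal P$ of predictors such that $\log|\mathcal P|\le C\log^3(e/\alpha)$ and*
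$$\mathbb E\,\sup_{x\in[-\infty,\infty]}\ \min_{\chi\in\mathcal P}\ \sum_{t=1}^nw_t\big|\chi_t-\mathbf 1\{U_t\le x\}\big|\le\alpha n .$$

**Proof.** We replace $x$ by an observed value $U_s$. Lemma 2 is then applied on blocks whose length is comparable to their distance from $s$.

Let $R\ge1$ be an integer, $\rho=2^{-R}$ and $q=\rho^2$. Define $r_\ell=\min\{r\ge0:Q(N_\ell,r)\ge q\}$. If $r_\ell>0$, an interval of length $cr_\ell$ is covered by $\lfloor c\rfloor+1$ intervals shorter than $r_\ell$. Hence
$$Q(N_\ell,cr_\ell)\le(c+1)q\qquad\text{for all }c\ge0,\text{ provided that }r_\ell>0.\tag{7}$$

Put $\ell_0=\lceil\rho n\rceil$. Divide $\{1,\dots,n\}$ into at most $1/\rho$ *cells*, each consisting of at most $\ell_0$ consecutive integers. To a cell $[k,k']$ associate the *central window* $(k-\ell_0,k'+\ell_0)$ and the $2R$ *blocks*
$$(k-2\ell,\ k-\ell],\qquad[k'+\ell,\ k'+2\ell),\qquad\ell=2^i\ell_0,\quad0\le i<R.$$
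After intersection with $\{1,\dots,n\}$, these sets form a partition. A block with parameter $\ell$ has at most $\ell$ elements, all at distance at least $\ell$ from the cell.

A time shift of $U$ is a linear covariate with the same functions $g_k$, for the shifted filtration. Lemma 2 therefore applies on each block, with $r=r_\ell$ and $L=2R$. Let $\Xi$ be the sum, over all cells and all their blocks, of the suprema in that lemma. Then $\mathbb E\Xi\le\rho^{-1}Cqn=C\rho n$.

The family $\mathcal P$ contains the zero predictor and all predictors obtained as follows: choose a cell, predict $1$ on its central window, and follow one predictor of Lemma 2 on each of its blocks. Thus $\log|\mathcal P|\le CR^3$.

For $s\ne t$, consider the partition associated with the cell of $s$. Call $(s,t)$ *bad* if $t$ lies in the central window, or if $t$ lies in a block with parameter $\ell$ and
$$\mathbf 1\{U_t+r_\ell\zeta_t\le U_s\}\ne\mathbf 1\{U_t\le U_s\}.$$
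For each $s$, at most $3(\ell_0-1)\le3\rho n$ indices $t$ are of the first kind, and $\mathbb Ew_sw_t=1$.

The second kind requires $r_\ell>0$ and $|U_t-U_s|\le r_\ell|\zeta_t|$. Integrate out the weight $w_{s\vee t}$, which is independent of the other variables involved. Then condition on $\mathcal F_{s\wedge t}$ and $\zeta_t$. Since $|t-s|\ge\ell$, (3) and (7) yield
$$\mathbb E\big[w_sw_t\mathbf 1\{(s,t)\text{ is bad}\}\big]\le\mathbb E\,Q(N_\ell,2r_\ell|\zeta|)\le3q .$$

Let $\beta_s=\sum_{t\ne s}w_t\mathbf 1\{(s,t)\text{ is bad}\}$. We have shown that $\mathbb E\sum_sw_s\beta_s\le6\rho n^2$. Call $s$ *good* if $\beta_s\le\sqrt\rho\,n$. The total weight $\Xi'$ of the indices that are not good satisfies $\mathbb E\Xi'\le6\sqrt\rho\,n$.

Fix $x$. If no good $s$ has $U_s\le x$, the zero predictor has error at most $\Xi'$. Otherwise, take a good $s$ for which $U_s\le x$ is largest. The labels $\mathbf 1\{U_t\le x\}$ and $\mathbf 1\{U_t\le U_s\}$ differ only at indices that are not good. Use the cell of $s$ and, on each block, the best predictor for the threshold $U_s$. The error is at most $\Xi'+\beta_s+\Xi$.

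The expected supremum is thus at most $C\sqrt\rho\,n$. It remains to take the least $R$ for which this is at most $\alpha n$. $\square$

## 3. Asymptotic behavior under a simple null hypothesis

### 3.1. Maximal inequality

**Theorem 1.** *Under Assumptions B1–B2, for every $n\ge1$,*
$$\mathbb E\sup_{x\in T}\|V_n(x)\|\le C\sigma J(1).$$
*In particular, for any $d$ linear covariates,*
$$\mathbb E\sup_{x\in\mathbb R^d}\Big\|\sum_{t=1}^n\xi_t\mathbf 1\{U^1_t\le x_1,\dots,U^d_t\le x_d\}\Big\|\le C\sigma\sqrt{nd\log^3(2d)} .$$

**Proof.** We chain along the covers of Lemma 3, using a self-normalized exponential bound (cf. [5]). Suppose first that the marks are real and $\sigma=1$. Put
$$w_t=\frac{1+\xi_t^2}2,\qquad S(c)=\sum_{t\le n}c_t\xi_t,\qquad|c|_w=\sum_{t\le n}w_t|c_t| .$$

For real $y$, we have $e^{y-y^2/2}\le1+y+y^2/2$. If $c$ is a difference of two predictors, successive conditioning therefore gives $\mathbb E\exp(\lambda S(c)-\lambda^2|c|_w)\le1$ for all real $\lambda$. For a finite family $\mathcal C$ of such differences and $\lambda>0$, Jensen's inequality yields
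$$\mathbb E\max_{c\in\mathcal C}\big(|S(c)|-\lambda|c|_w\big)\le\lambda^{-1}\log(2|\mathcal C|).$$
Optimizing in $\lambda$, any randomly selected member $c^*$ of $\mathcal C$ satisfies
$$\mathbb E|S(c^*)|\le2\sqrt{\mathbb E|c^*|_w\,\log(2|\mathcal C|)}.\tag{8}$$

For $k\ge0$, let $d=D(4^{-k})$. Apply Lemma 3 to each of $U^1,\dots,U^d$ with $\alpha=4^{-k}/d$, and let $\mathcal P_k$ consist of all products of one predictor from each family. Then $\log|\mathcal P_k|\le CH(4^{-k})$. Let $\chi^k(x)\in\mathcal P_k$ minimize $|\chi-f(x)|_w$, and put $\Delta_k=\sup_{x\in T}|\chi^k(x)-f(x)|_w$. Ignoring the coordinates $j>d$ changes $f_t(x)$ only if $U^j_t>a_j$ for one of them. Hence $\mathbb E\Delta_k\le2n4^{-k}$.

Since $\sum_k\Delta_k<\infty$ almost surely and $w_t\ge1/2$, we have $\Delta_k=0$ for all large $k$. Applying (8) to each difference $\chi^{i+1}(x)-\chi^i(x)$, $i\ge k$, we get
$$\mathbb E\sup_x\big|S(f(x)-\chi^k(x))\big|\le C\sqrt n\sum_{i\ge k}2^{-i}\sqrt{H(4^{-i-1})}\le C\sqrt n\,J(2^{-k}).\tag{9}$$
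Also, $\mathbb E\sup_x|S(\chi^0(x))|\le C\sqrt{nH(1)}\le C\sqrt n\,J(1)$ by (8). This proves the theorem for real marks.

We record a local version for later use. If $|f(x)-f(y)|_w\le n4^{-k}$, then $|\chi^k(x)-\chi^k(y)|_w\le n4^{-k}+2\Delta_k$. So (8) and (9) give
$$\mathbb E\sup\big\{|V_n(x)-V_n(y)|:\ |f(x)-f(y)|_w\le n4^{-k}\big\}\le CJ(2^{-k}).\tag{10}$$

For $\mathbb H$-valued marks, let $\pi_m$ be the projection onto the first $m$ vectors of an orthonormal basis. Let $G$ be an independent standard Gaussian vector in its range. Then $\|\pi_mz\|=\sqrt{\pi/2}\;\mathbb E_G|\langle G,z\rangle|$. Applying the real case conditionally on $G$,
$$\mathbb E\sup_x\|\pi_mV_n(x)\|\le CJ(1)\,\mathbb E_G\big(\mathbb E_\xi\langle G,\xi_1\rangle^2\big)^{1/2}\le C\sigma J(1).$$
Monotone convergence in $m$ and Remark 1 complete the proof. $\square$

### 3.2. Functional Central Limit Theorem

**Assumption B3.** The i.i.d. sequence $\varepsilon$ is indexed by $\mathbb Z$, and $U_t^j=\sum_{k\ge1}g^j_k(\varepsilon_{t-k})$, each series converging almost surely.

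These are linear covariates for $\mathcal F_0=\sigma(\varepsilon_s,\ s\le0)$. Together with the marks, they form a stationary ergodic sequence. Write $F(x)=\mathbb Ef_1(x)$ and $C_0^\xi=\mathbb E[\xi_1\otimes\xi_1]$. Let $\ell^\infty(T;\mathbb H)$ be the space of bounded $\mathbb H$-valued functions on $T$, with the supremum norm. Weak convergence is understood as in [17].

**Theorem 2.** *Under Assumptions B1–B3, $V_n$ converges weakly in $\ell^\infty(T;\mathbb H)$ to a tight centered Gaussian process $W_\infty$ with*
$$\mathbb E[W_\infty(x)\otimes W_\infty(y)]=F(x\wedge y)\,C_0^\xi ,$$
*where the minimum is taken coordinatewise.*

**Proof.** We verify the criterion in Theorems 1.5.4 and 1.5.6 of [17]. Bounded real processes converge weakly to a tight limit if two conditions hold. The finite-dimensional distributions must converge. Also, for each $\eta>0$, there must be a finite partition of the index set such that the largest oscillation within a class exceeds $\eta$ with limiting outer probability less than $\eta$.

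We apply this to $\langle V_n(x),h\rangle$, indexed by $x\in T$ and $\|h\|\le1$. This suffices, since $\ell^\infty(T;\mathbb H)$ is thereby embedded isometrically as a closed subspace. The finite-dimensional limits follow from the central limit theorem for stationary ergodic square integrable martingale differences [3].

Fix $k$, and put $\alpha=4^{-k}/3$ and $d=D(\alpha)$. For each $j\le d$, partition $[-\infty,\infty]$ into finitely many points and open intervals, each interval having probability at most $\alpha/d$ under the law of $U^j_1$. This induces a finite partition of $T$. Within a class, $|f_t(x)-f_t(y)|$ is bounded by a single indicator function of $(U_t^j)_{j\ge1}$, with mean at most $2\alpha$. This indicator is independent of $w_t$.

By the ergodic theorem, almost surely for all large $n$, we have $|f(x)-f(y)|_w\le n4^{-k}$ for all pairs in a common class. Since $J(2^{-k})\to0$, inequality (10) gives the partition condition for any real marks.

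In general, for $\|h\|,\|h'\|\le1$, the difference $|\langle V_n(x),h\rangle-\langle V_n(y),h'\rangle|$ is at most
$$2\sup_T\|V_n-\pi_mV_n\|+\|\pi_m(V_n(x)-V_n(y))\|+\|\pi_m(h-h')\|\sup_T\|V_n\| .$$
By Theorem 1 for the marks $\xi_t-\pi_m\xi_t$, the first term is small in mean, uniformly in $n$, when $m$ is large. For this $m$, the second term is handled by the real case. The third is handled by Theorem 1 and a finite partition of the unit ball according to $\pi_mh$. $\square$

### 3.3. Testing the autocorrelation operator

Let $Y_t=\sum_{k\ge0}\Gamma^k(\varepsilon_{t-k})$ be a stationary AR$\mathbb H$(1) process, with $\sum_k\|\Gamma^k\|<\infty$. Assume only that the i.i.d. innovations are centered and that $\mathbb E\|\varepsilon_1\|^2<\infty$. Under the simple null hypothesis, the residuals are the $\varepsilon_t$. Denote by $C_0^Y$ and $C_0^\varepsilon$ the covariance operators of $Y_0$ and $\varepsilon_1$, and put $s_n^2(h)=n^{-1}\sum_{t\le n}\langle\varepsilon_t,h\rangle^2$.

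A *quantile curve* is a map $x:(0,1)\to\mathbb H$ whose coordinates $\langle x(u),\phi_j\rangle$ are nondecreasing and which satisfies $P(Y_0\in E(x(u)))=u$. This is how we read the inverse subordinator $P_{Y_0}^{-1}$ of [8], since these two properties produce the Brownian covariance used there. The statistic (12) of [8] is then
$$\mathcal T_n(h)=s_n^{-1}(h)\sup_{0<u<1}|\langle V_n(x(u)),h\rangle| .$$
The probability that the $j$th constraint is active somewhere on the curve is
$$p_j=P\Big(\langle Y_0,\phi_j\rangle>\inf_u\langle x(u),\phi_j\rangle\Big).$$

**Corollary 1.** *Let $\langle C_0^\varepsilon h,h\rangle>0$, and let $W$ be standard Brownian motion.*

*(i) For every $\gamma\in\mathbb H$, with $F_\gamma$ the distribution function of $\langle Y_0,\gamma\rangle$,*
$$\frac{1}{s_n(h)\sqrt n}\sup_{u\in\mathbb R}\Big|\sum_{t=1}^n\langle\varepsilon_t,h\rangle\mathbf 1\{\langle Y_{t-1},\gamma\rangle\le u\}\Big|\ \to_D\ \sup_{u\in\mathbb R}|W(F_\gamma(u))| .$$

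*(ii) If $p_j=O(j^{-\beta})$ for some $\beta>2$, then $\mathcal T_n(h)\to_D\sup_{[0,1]}|W|$.*

**Proof.** Apply Theorem 2 and Remark 1. For (i), use the single covariate $\langle Y_{t-1},\gamma\rangle$. For (ii), use $U_t^j=\langle Y_{t-1},\phi_j\rangle$ and $a_j=\inf_u\langle x(u),\phi_j\rangle$. On a totally ordered set, $F(x\wedge y)=F(x)\wedge F(y)$, which identifies the limit. Finally, $s_n^2(h)\to\langle C_0^\varepsilon h,h\rangle$ almost surely. $\square$

**Remark 2.** Part (i) concerns the doubly projected process that is calibrated by bootstrap in Appendix D.1 of [8]. Under a simple null hypothesis, the critical values of $\sup_{[0,1]}|W|$ are thus asymptotically valid for it in every such model. They are asymptotically exact when $F_\gamma$ is continuous.

## 4. Divergence along a quantile curve

For i.i.d. covariates independent of the marks, a Brownian limit holds along every quantile curve. The next result shows that this fails in autoregression. The process constructed is Gaussian, so it satisfies Assumptions A1–A2 of [8].

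**Theorem 3.** *Let $\omega_j\to\infty$. There is a stationary Gaussian AR$\mathbb H$(1) process with $\Gamma$ nuclear, $\|\Gamma\|\le1/2$, $C_0^\varepsilon$ injective, and $C_0^Y$ having simple positive eigenvalues, for which the following holds. In the ordered eigenbasis of $C_0^Y$, there are a quantile curve with $p_j=O(\omega_j/j^2)$ and sample sizes $n_m\to\infty$ such that*
$$\mathcal T_{n_m}(h)\to\infty\quad\text{in probability, for }\mathcal N(0,C_0^\varepsilon)\text{-almost every }h .$$

**Proof.** The process is a direct sum of independent finite-dimensional blocks. In each block, a rare large value travels through the coordinates and performs a binary search on the way. We may assume $\omega_j\ge1$. Write $\bar\Phi$ for the standard normal tail function.

*Step 1. One block.* Fix $n>N\ge1$. Let $\xi,\eta,\vartheta^1,\dots,\vartheta^N$ be independent standard Gaussian white noises on $\mathbb Z$. For $\delta>0$, define
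$$Z^0_t=\eta_t,\qquad Z_t^k=Z_{t-1}^{k-1}+\delta2^{-k}\xi_{t-1}+\delta^2\vartheta^k_t,\quad1\le k\le N.$$
The covariance matrix of $Z_t$ is $\Sigma=I+O(\delta^2)$. Put $G_t=\Sigma^{-1/2}Z_t$. Then $(\xi_t,G_t)$ is a stationary first-order vector autoregression, with standard Gaussian marginal law and nondegenerate innovations. As $\delta\to0$, its transition matrix tends to the shift that maps coordinate $G^{k-1}$ to coordinate $G^k$. Moreover, pathwise,
$$G^k_{s+k}=\eta_s+\delta\sum_{i=1}^k2^{-i}\xi_{s+i-1}+O(\delta^2).$$

Let $\tau$ maximize $\eta_s$ over $-N\le s<n$. Put $R_t=\sum_{i\ge0}2^{-i}\xi_{t+i}$ and $y=\eta_\tau+\delta R_\tau/2$. Then
$$G^k_{\tau+k}-y=-\delta2^{-k-1}R_{\tau+k}+O(\delta^2),\qquad0\le k\le N.$$
Every other $G^k_{t-1}$, $1\le t\le n$, has a limit smaller than $\eta_\tau$. Hence, almost surely on $\{0\le\tau<n-N\}$, for all small $\delta$,
$$\Big\{1\le t\le n:\ y<\max_kG^k_{t-1}\le y+1\Big\}=A:=\{t\in[\tau+1,\tau+N+1]:R_{t-1}<0\}.\tag{11}$$
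The index $\tau$ is independent of $\xi$, and $\mathrm{Cov}(\xi_t,R_{t-1})=1/2$. By the ergodic theorem, as $N\to\infty$, uniformly in $n$,
$$\frac1N\sum_{t\in A}\xi_t\to_P\mathbb E[\xi_1\mathbf 1\{R_0<0\}]=:-\kappa<0.\tag{12}$$

*Step 2. Parameters.* Take $\mathbb H=\ell^2$ with its standard basis. Block $m$ occupies the coordinates $j_m,\dots,j_m+N+1$, where $j_1=1$ and the blocks are consecutive. Its parameters depend on $m$, and we omit this from the notation. On this block, define $Y_t$ and two vectors $\mathbf a,\mathbf b$ by
$$Y_t=(c\xi_t,s_0G^0_t,\dots,s_NG^N_t),\qquad\mathbf a=(cz',s_0z,\dots,s_Nz),\qquad\mathbf b=(c,s_0\alpha,\dots,s_N\alpha).$$
The constraints of $E(\mathbf a+v\mathbf b)$ on this block are $\xi_t\le z'+v$ and $\max_kG^k_t\le z+\alpha v$. With $n_0=1$, choose the parameters recursively, in the following order.

1. Take $z'\ge1$ with $\bar\Phi(z')\le\min(j_m^{-2},2^{-m}/n_{m-1})$. Take $0<c\le2^{-m}/z'$, smaller than all earlier scale factors.

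2. Put $p=m^34^mc^{-4}N^{-2}$. Take $N>j_m$ so large that $p\le\bar\Phi(1)$, $(N+1)p\le2^{-m}/n_{m-1}$, and $p\le\omega_j/j^2$ for all $j\le2N$. The last requirement can be met because $\min_{j\le2N}\omega_j(N/j)^2\to\infty$. Define $z$ by $\bar\Phi(z)=p$, and put $n=n_m=\lceil m/p\rceil$. Then $n_m>n_{m-1}$ and
$$N/n\le2^{-m},\qquad c^22^{-m}N/\sqrt n\ge m/\sqrt2.\tag{13}$$

3. Take $0<s_0<\min(c,1/n,2^{-m}/z)$, and put $s_k=s_0(4^{-m}/N)^k$.

4. Take $v_m>0$ so large that, with probability at least $1-1/m$, all coordinates $j\le j_m$ of $Y_0,\dots,Y_{n-1}$ satisfy the constraints of $E(\mathbf a+v_m\mathbf b)$. Then take $\alpha\in(0,1]$ with $\bar\Phi(z+\alpha v_m)\ge p/2$. Let
$$\Omega_m=\{0\le\tau<n-N,\ \eta_\tau>z+\alpha v_m\}.$$
Its probability is at least $1-2N/n-e^{-m/2}$.

5. As $\delta\to0$, the nuclear norm of the transition matrix of the scaled block tends to $4^{-m}$. Take $\delta$ so small that this norm is at most $2\cdot4^{-m}$. Require also that (11) and $y>z+\alpha v_m$ hold on $\Omega_m$, outside an event of probability at most $1/m$.

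The scale factors are square summable and strictly decreasing, and $\mathbf a,\mathbf b\in\ell^2$. The coordinates of $Y_0$ are independent. Thus $Y$ has the stated properties, and the standard basis is the ordered eigenbasis of $C_0^Y$.

Consider the union of the half-lines $\mathbf a-v\phi_1$ and $\mathbf a+v\mathbf b$, $v\ge0$. The exceedance probabilities at $\mathbf a$ are summable. Hence $P(Y_0\in E(x))$ increases continuously and strictly from $0$ to $1$ along this path. After reparametrization it is a quantile curve, and $p_j\le\omega_j/j^2$ for $j\ge2$.

*Step 3. Divergence.* Let $n=n_m$. The probability that some coordinate of $Y_0,\dots,Y_{n-1}$ in a later block exceeds its threshold in $\mathbf a$ is at most $\sum_{l>m}2^{1-l}$. Put $v=(y-z)/\alpha$ and $v'=v+1/\alpha$. By choices 4 and 5, with probability tending to one, $\Omega_m$ occurs, $v>v_m$, and
$$V_n(\mathbf a+v'\mathbf b)-V_n(\mathbf a+v\mathbf b)=\frac1{\sqrt n}\sum_{t\in A}\varepsilon_t .\tag{14}$$

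Under $\mathcal N(0,C_0^\varepsilon)$, the coordinate $h_{j_m}$ has variance $c^2$. By the Borel–Cantelli lemma, almost every $h$ satisfies $|h_{j_m}|\ge2^{-m}c$ for all large $m$. Fix such an $h$, and split the inner product of the right side of (14) with $h$ into three parts.

- Coordinate $j_m$ contributes $c\,h_{j_m}n^{-1/2}\sum_{t\in A}\xi_t$. By (12) and (13), its modulus is at least $m(\kappa+o_P(1))/\sqrt2$.
- On $\Omega_m$, the other coordinates of block $m$ contribute a term whose mean modulus is at most $2\sqrt n\,s_0\|h\|\to0$.
- The other blocks are independent of $A$. Their contribution has second moment at most $(N+1)\|h\|^2\,\mathbb E\|\varepsilon_1\|^2/n\to0$.

Since $s_n(h)$ converges to a finite positive limit, $\mathcal T_{n_m}(h)\to\infty$ in probability. $\square$

## 5. Final comments

For finitely many linear covariates, a second moment of the marks is all that the null limit theory requires, and this moment is already needed to define the limiting covariance. For infinitely many coordinates, restriction to a monotone curve does not replace a tail condition. In the model of Theorem 3, a K–S test with any fixed critical value rejects the true operator with probability tending to one along a subsequence.

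The critical exponent 2 agrees with the Borisov–Durst–Dudley condition $\sum_j\sqrt{p_j}<\infty$ for the class of all subsets of a countable space (see [6]). We have not settled the boundary case $p_j\asymp j^{-2}$, nor whether a logarithmic factor is needed in Theorem 1. All results concern a specified operator. Estimating $\Gamma$ adds a further term to $V_n$, which is not studied here.

## Appendix. Examples on the role of the hypotheses

In these examples, the $\xi_t$ are independent symmetric signs.

**Time invariance is needed.** Let $U_t=\sum_{s=1}^{t-1}2^{-s}\xi_s$ and $x=\sum_{s=1}^n2^{-s}\xi_s$. For $t\le n$, we have $U_t\le x$ if and only if $\xi_t=1$. Hence $\mathbb E\sup|V_n|\ge\sqrt n/2$. This is the classical binary search example (see [12, 15]).

**Orthants cannot be replaced by a general Vapnik–Chervonenkis class.** With the same $U_t$, both $2^tU_t$ and $2^t$ are linear covariates. The half-planes $\{u_1\le xu_2\}$, applied to this pair, reproduce the preceding sums.

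**The factor $\sqrt d$ is needed.** Let $n=d$, and let the covariate at time $t$ be the $t$th unit vector of $\mathbb R^d$. Orthants select every subset of times, so $\mathbb E\sup|V_n|\ge\sqrt d/2$.

**The unmarked process has no universal rate.** On $\ell^2$, let $\Gamma$ be half the right shift and $\varepsilon_t=\xi_t\phi_1$, so that $Y_t=(2^{-k}\xi_{t-k})_{k\ge0}$. Divide the lags into consecutive groups of even sizes $K_m$, and let $S^m_t$ be the sum of $\xi_{t-k}$ over the $m$th group. If $\alpha_m>0$ decreases fast enough, then $U_t=\sum_m\alpha_mS_t^m$ equals $\langle Y_t,\gamma\rangle$ for some $\gamma\in\ell^2$, and its sign is that of the first nonzero $S^m_t$. In particular, $P(U_t\le0)=1/2$.

Given $K_1,\dots,K_{m-1}$, put $\varrho_m=P(S^1_t=\dots=S^{m-1}_t=0)>0$. By symmetry and the ergodic theorem, the times at which one of these sums is nonzero contribute $o(n)$ to $\sum_{t\le n}\operatorname{sign}U_t$. The remaining times number $(\varrho_m+o(1))n$. Choose $n_m$ as large as desired. Then choose $K_m$ so large that, with probability at least $1-1/m$, $S_t^m$ keeps one strict sign for $1\le t\le n_m$. With probability tending to one,
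$$\Big|\frac1{n_m}\sum_{t\le n_m}\mathbf 1\{U_t\le0\}-\frac12\Big|\ge\frac{\varrho_m}4 .$$
Since $n_m$ is chosen after $\varrho_m$, any prescribed rate of convergence can be violated. Corollary 1(i) nevertheless applies to this covariate.
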